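# On the Sufficiency of the Minimum Principle for Minimax Boundary Control of One-Dimensional Semilinear Parabolic Equations

Claude

*Autonomous unpublished manuscript*

Betrachtet wird die Randsteuerung einer semilinearen parabolischen Gleichung in einer Raumdimension, mit Schranken an die Steuerung und der Maximumnorm des Endfehlers als Zielfunktional. Der Wärmestrom wachse streng mit der Steuerung, und die Zustände mögen auf dem ganzen Zeitintervall existieren. Ist das Ziel nicht erreichbar, so ist das Minimumprinzip hinreichend für globale Optimalität, und die optimale Steuerung ist eindeutig und bang-bang mit endlich vielen Umschaltpunkten.

Рассматривается граничное управление одномерным полулинейным параболическим уравнением с ограничениями на управление; минимизируется равномерная норма отклонения в конечный момент. Предполагается, что тепловой поток строго возрастает по управлению и решения существуют на всём промежутке времени. Если цель недостижима, то принцип минимума достаточен для глобальной оптимальности, а оптимальное управление единственно и релейно с конечным числом переключений.

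We study boundary control of a semilinear parabolic equation in one space dimension, with bounds on the control and the maximum norm of the terminal error as objective. The heat flux is assumed to increase strictly with the control, and the states to exist on the whole time interval. The problem is in general not convex. If the target is not reachable, the minimum principle is nevertheless sufficient for global optimality. The optimal control is then unique, bang-bang with finitely many switches, and characterized by an alternation property. If, in addition, the non-linearities have locally Lipschitz derivatives, the method of feasible directions approaches the global minimum at the rate $O(1/j)$ from every starting point. For $L_r$-norms, $1<r<\infty$, uniqueness can fail.

## 1. Introduction

This paper asks when the first-order conditions for a non-linear parabolic control problem identify its global solution. TRÖLTZSCH [18] derived a minimum principle for semilinear equations with non-linear boundary conditions, in a setting where the states are continuous. He also pointed out that a locally optimal control solves a linear programme, and that such programmes supply directions of descent. Since the non-linearities destroy convexity, there is no general reason why the principle or the descent method should lead to the global optimum. We shall prove that both do so in the classical problem of heating a slab to a prescribed temperature profile, the error being measured in the maximum norm.

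For linear equations this problem is well understood. Bang-bang principles were obtained by GLASHOFF and WECK [9] and KARAFIAT [10]. GLASHOFF [8] and PINKUS [14] connected the finite number of switches with total positivity and with an alternation property of Chebyshev type. Necessary conditions and bang-bang results for non-linear boundary conditions, notably the Stefan–Boltzmann law, go back to V. WOLFERSDORF [20], SACHS [15], and SCHMIDT [16].

Much less is known about global optimality in semilinear problems. The criterion of AHMAD ALI, DECKELNICK, and HINZE [1] for elliptic equations needs a regularization term and a small adjoint state. PIGHIN [13] and CHRISTOF and HAFEMEYER [5] showed that tracking problems can have several global solutions. We know of no earlier result giving sufficiency of the minimum principle for the non-linear heating problem without a convexity or smallness assumption. Our passage from local to global optimality is modelled on non-linear Chebyshev approximation, see BRAESS [3].

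The problem to be studied is to minimize

$$J(u)=\max_{0\le x\le1}|w(T,x)-z(x)| \tag{1.1}$$

subject to

$$
\begin{aligned}
w_t&=w_{xx}+h(t,x,w)&&\text{in } Q=(0,T)\times(0,1),\\
w(0,\cdot)&=w_0&&\text{in }(0,1),\\
\partial w/\partial n&=g(t,x,w,u)&&\text{on }\Sigma=(0,T)\times\{0,1\}
\end{aligned}\tag{1.2}
$$

and

$$u\in U^{\rm ad}=\{u\in L_\infty(\Sigma_1)\mid \underline u\le u\le\overline u\}.\tag{1.3}$$

The constants $T>0$, $\underline u<\overline u$ and the functions $w_0,z\in C[0,1]$ are fixed. The controlled part $\Sigma_1$ consists of one or both sides of $\Sigma$. On $\Sigma\setminus\Sigma_1$ the function $g$ does not depend on $u$. The following assumptions are in force throughout.

**(A1)** The functions $h,g$ are measurable in $(t,x)$ and continuously differentiable in $(w,u)$. Together with their first derivatives in $(w,u)$ they are bounded for bounded $w$.

**(A2)** On $\Sigma_1$, the derivative $g_u$ has a positive lower bound for bounded $w$.

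**(A3)** The states belonging to the two constant controls $\underline u$ and $\overline u$ exist on $[0,T]$.

Condition (A1) is the Carathéodory condition of [18]. No convexity, smallness, or monotonicity with respect to $w$ is required. A typical example is $g=u-w^4$.

Let $J^*$ be the optimal value. For $J^*>0$ we obtain the following results.

- The minimum principle has exactly one solution. This is the global optimum, and it is bang-bang with finitely many switches (Theorem 1).
- On every time interval $(0,T-\eta)$, $\eta>0$, a quadratic growth condition holds on all of $U^{\rm ad}$ (Theorem 2).
- For every admissible $u$, the error $J(u)-J^*$ is bounded by a constant times the decrease predicted by the linearized problem (Theorem 3). For locally Lipschitz derivatives this gives the method of feasible directions the rate known from convex programming (Theorem 4).

The main tool is a two-sided estimate for the minors of the Green function, uniform over bounded measurable coefficients (Lemma 3).

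Our problem is narrower than that of [18] in that we admit neither distributed controls nor several space dimensions. As in [18], there are no state constraints. The objective also differs from the differentiable one of [18], and this is essential: for $L_r$-norms uniqueness fails (Theorem 5).

We write $\|\cdot\|$ for the norm of $C[0,1]$ and for the dual norm of measures, and $e_u=w(T,\cdot)-z$ for the terminal error of $u$. Points of $\overline Q$ are denoted by $p,q$. On $\Sigma$ the symbol $dp$ means $dt$ on each side. Further,

$$W_m=\{x\in[0,1]^m\mid x_1<\dots<x_m\},$$

and $C$ is a generic constant.

## 2. Green functions

Let

$$G_0(t,x;s,\xi)=1+2\sum_{n\ge1}e^{-n^2\pi^2(t-s)}\cos n\pi x\,\cos n\pi\xi\qquad(t>s)$$

be the Green function of the Neumann problem. All kernels are set equal to zero for $t\le s$. As in [18, (2.6)], a *state* is a continuous solution of

$$w(q)=\int_0^1G_0(q;0,\xi)w_0(\xi)\,d\xi+\int_QG_0(q;p)\,h(p,w(p))\,dp+\int_\Sigma G_0(q;p)\,g(p,w(p),u(p))\,dp. \tag{2.1}$$

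We shall also need the linear problem

$$\zeta_t=\zeta_{xx}+a\zeta,\qquad \partial\zeta/\partial n=b\zeta+v,\qquad \zeta(s,\cdot)=f \tag{2.2}$$

with coefficients $c=(a,b)\in L_\infty(Q)\times L_\infty(\Sigma)$. Put $|c|=\max(\|a\|_\infty,\|b\|_\infty)$, and let $\nu_c$ be the measure with density $a$ on $Q$ and $b$ on $\Sigma$. For two kernels write

$$(H_1\nu H_2)(q;p)=\int H_1(q;q')H_2(q';p)\,d\nu(q').$$

We have $0<G_0\le C(t-s)^{-1/2}$, and each time slice of $\nu_c$ has total variation at most $3|c|$. Hence the series

$$G_c=\sum_{n\ge0}G_0(\nu_cG_0)^n$$

converges as in the theory of Abel's equation. Its sum is continuous for $t>s$ and has the usual properties

$$|G_c(t,x;s,\xi)|\le C(t-s)^{-1/2},\tag{2.3}$$

$$G_{c'}-G_c=G_c(\nu_{c'}-\nu_c)G_{c'},\tag{2.4}$$

$$G_c(t,x;s,\xi)=\int_0^1G_c(t,x;\tau,\eta)\,G_c(\tau,\eta;s,\xi)\,d\eta\qquad(s<\tau<t).\tag{2.5}$$

Here $C$ depends only on $T$ and a bound for $|c|$. For continuous $f$ and bounded $v$ (extended by zero to times before $s$), the solution of (2.2) is

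$$\zeta(q)=\int_0^1G_c(q;s,\xi)f(\xi)\,d\xi+\int_\Sigma G_c(q;p)v(p)\,dp,$$

and it is also the weak solution. If $a$, $b(\cdot,0)$, $b(\cdot,1)$ are constants, then $G_c$ is given by the Sturm–Liouville expansion. In that case it depends on time only through $t-s$ and is symmetric in $x,\xi$.

## 3. Total positivity

For $s<t$ and $x,\xi\in W_m$ define

$$\Delta_c(t,x;s,\xi)=\det\big[G_c(t,x_i;s,\xi_j)\big]_{i,j=1}^m.$$

Following KARLIN and MCGREGOR [11], we regard this determinant as the solution of a parabolic problem in $W_m$.

**Lemma 1:** *If $c\le c'$, then $0<\Delta_c\le\Delta_{c'}$.*

Proof: Take continuous $f_1,\dots,f_m\ge0$ with disjoint supports, arranged from left to right. Let $\zeta_j$ solve (2.2) with $v=0$, $f=f_j$, and put $F_c(t,x)=\det[\zeta_j(t,x_i)]$.

Products of weak solutions in separate variables are weak solutions in the cube $(0,1)^m$. Thus $F=F_c$ solves

$$F_t=\sum_iF_{x_ix_i}+\sum_ia(t,x_i)F$$

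in the simplex $W_m$. It satisfies the Robin conditions with $b(t,0)$ on $x_1=0$ and with $b(t,1)$ on $x_m=1$, and it vanishes on the faces $x_i=x_{i+1}$. Its initial value is $\prod f_i(x_i)\ge0$. Testing with the negative part and using the trace inequality and Gronwall's lemma, we get $F_c\ge0$.

The difference $F_{c'}-F_c$ solves the problem for $c'$ with zero initial value and non-negative interior and boundary sources. So it is non-negative as well. Letting $f_j$ tend to the Dirac measure at $\xi_j$ gives $0\le\Delta_c\le\Delta_{c'}$.

It remains to prove strict positivity for the constants $a=b=-M$. Then $F=\Delta_c(\cdot\,;s,\xi)$ is smooth in the closed cube for $t>s$. Divide $F$ by $\prod_i\exp(-M(x_i-\frac12)^2)$. The quotient satisfies Neumann conditions, and we reflect it evenly in $x_1=0$ and $x_m=1$. The result is a non-negative classical solution of a parabolic equation with bounded coefficients, in a connected open set containing $W_m$.

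If it vanished at $(t,x)$ with $x\in W_m$, the strong maximum principle and antisymmetry would give $F=0$ in the cube for all times in $(s,t]$. This is impossible, because

$$\int F\prod_i f_i(x_i)\,dx\to\det[f_i(\xi_j)]\qquad(t\downarrow s)$$

for arbitrary continuous $f_i$. ∎

The controls act at different times, so we need determinants whose sources lie on the parabolic boundary

$$P=\big([0,T)\times\{0,1\}\big)\cup\big(\{0\}\times(0,1)\big).$$

This is an open arc. We order it by running down the side $x=0$, along the bottom, and up the side $x=1$, and we denote the order by $\prec$. For $x\in W_m$ and $p_1\prec\dots\prec p_m$ put

$$K_c(x_i,p)=G_c(T,x_i;p),\qquad D_c(x;p_1,\dots,p_m)=\det[K_c(x_i,p_j)].$$

**Lemma 2:** *$D_c$ is positive. It is an iterated integral of a product of at most $m$ determinants $\Delta_c$ of order at most $m$, whose arguments do not depend on $c$.*

Proof: Let $s$ be the latest time occurring among the $p_j$. If all $p_j$ have time $s$, then $D_c$ is itself a determinant $\Delta_c$.

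Otherwise $s>0$, and the points with time $s$ are $p_1=(s,0)$, or $p_m=(s,1)$, or both. Denote the other points by $p'_1\prec\dots\prec p'_{m'}$. We insert (2.5) into their columns and use multilinearity and antisymmetry. This gives

$$D_c=\int_{W_{m'}}\Delta_c(T,x;s,\hat\eta)\,\det[G_c(s,\eta_i;p'_j)]\,d\eta,$$

where $\hat\eta$ is $\eta$ with $0$ placed in front, or $1$ behind, or both. The last determinant is of type $D_c$, with final time $s$ and $m'<m$. Induction and Lemma 1 complete the proof. ∎

The next lemma is the quantitative core of the paper. Its proof uses an analytic form of the fact that non-colliding random paths depend monotonically on their end points, which is familiar in probability (cf. CORWIN and HAMMOND [6]).

**Lemma 3:** *For given $m,M,T$ there is a constant $C$ such that*

$$D_{c'}(x;p_1,\dots,p_m)\le C\,D_c(x;p_1,\dots,p_m)$$

*for all $|c|,|c'|\le M$, all $x\in W_m$, and all $p_1\prec\dots\prec p_m$.*

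Proof: *Step 1: Reduction.* By Lemma 2 it suffices to prove the estimate for $\Delta_c$. By Lemma 1 we may take $c=(-M,-M)$ and $c'=(M,M)$. A constant $a$ only contributes the factor $e^{ma(t-s)}$, so we put $a=0$.

We change the two Robin coefficients one after the other. In view of the symmetry $x\mapsto1-x$, it is enough to fix the coefficient at $0$ and to vary the coefficient $\beta\in[-M,M]$ at $1$. Write $G=G^\beta$ for the Green function and $\Delta^\beta(x;\xi)=\Delta_c(\tau,x;0,\xi)$. We have to bound

$$R(x,\xi)=\Delta^{M}(x;\xi)/\Delta^{-M}(x;\xi)$$

uniformly in $x,\xi\in W_m$ and $0<\tau\le T$.

*Step 2: $R$ increases in each $x_i$ and each $\xi_j$.* Let $A=[G(\tau,x_i;0,\xi_j)]$. For $q=(s,1)$, $0<s<\tau$, let $Z_{x,q}$ be the linear combination of the functions $G(\cdot\,;0,\xi_j)$ determined by

$$Z_{x,q}(\tau,x_l)=G(\tau,x_l;q),\qquad l=1,\dots,m.$$

Formula (2.4) gives

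$$\partial_\beta A_{ij}=\int_0^\tau G(\tau,x_i;q)\,G(q;0,\xi_j)\,ds.$$

Therefore

$$\partial_\beta\log\Delta^\beta(x;\xi)=\operatorname{tr}(A^{-1}\partial_\beta A)=\int_0^\tau Z_{x,q}(q)\,ds.\tag{3.1}$$

Let $x'\in W_m$ arise from $x$ by increasing $x_i$ to $x_i'$. Let $N(q')$ be the determinant of $A$ with its $i$-th row replaced by $(G(q';0,\xi_j))_j$. Then $N$ is a combination of the functions $G(\cdot\,;0,\xi_j)$. It vanishes at $(\tau,x_l)$ for $l\ne i$, and $N(\tau,x_i')=\Delta^\beta(x';\xi)>0$. Uniqueness of interpolation at $x'$ yields

$$Z_{x',q}-Z_{x,q}=\theta N,\qquad \theta=\frac{G(\tau,x_i';q)-Z_{x,q}(\tau,x_i')}{N(\tau,x_i')}.$$

We determine the signs of $\theta$ and $N(q)$. By Schur's formula, the numerator of $\theta$ times $\det A$ is the determinant with observation points $x_1,\dots,x_m,x_i'$ and sources $(0,\xi_1)\prec\dots\prec(0,\xi_m)\prec q$. Ordering its rows takes $m-i$ transpositions. By Lemma 2 with final time $\tau$, the sign of $\theta$ is $(-1)^{m-i}$.

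In $N(q)$ we move the $i$-th row to the last place, again by $m-i$ transpositions. We have

$$G(\tau,x_l;0,\xi_j)=G(\tau,\xi_j;0,x_l),\qquad G(q;0,\xi_j)=G(\tau,\xi_j;\tau-s,1).$$

Hence the transposed determinant has the observation points $\xi$ and the ordered sources $(0,x_l)$, $l\neq i$, followed by $(\tau-s,1)$. It is positive by Lemma 2. So $N(q)$ also has the sign $(-1)^{m-i}$.

Consequently $Z_{x',q}(q)>Z_{x,q}(q)$. Integrating (3.1) over $\beta$ shows that $R$ increases in $x_i$. The same holds for $\xi_j$, since $R(x,\xi)=R(\xi,x)$.

*Step 3: The extreme configuration.* Put $x^\varepsilon_i=1-\varepsilon(m-i)$. For small $\varepsilon$, any given $x\in W_m$ can be moved to $x^\varepsilon$ within $W_m$ by increasing its coordinates in the order $m,m-1,\dots,1$. Thus

$$R(x,\xi)\le\liminf_{\varepsilon\to0}R(x^\varepsilon,x^\varepsilon).$$

Let $\lambda_n,\varphi_n$ be the eigenvalues and orthonormal eigenfunctions for the parameter $\beta$. The boundary condition at $1$ gives

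$$\varphi_n(1-d)=\varphi_n(1)\sum_{l\ge0}(-\lambda_n)^l\psi_l(d),\qquad \psi_l(d)=\frac{d^{2l}}{(2l)!}-\beta\frac{d^{2l+1}}{(2l+1)!}.$$

With $\Theta(\tau)=\sum_n\varphi_n(1)^2e^{-\lambda_n\tau}$ we obtain the absolutely convergent expansion

$$G(\tau,1-d;0,1-d')=\sum_{l,l'\ge0}\Theta^{(l+l')}(\tau)\,\psi_l(d)\,\psi_{l'}(d').$$

In the Cauchy–Binet expansion of the determinant, the lowest power of $\varepsilon$ comes from $0\le l,l'<m$. Hence

$$\Delta^\beta(x^\varepsilon;x^\varepsilon)=\varepsilon^{2m(m-1)}\big(V^2H^\beta(\tau)+O(\varepsilon)\big),\qquad H^\beta(\tau)=\det\big[\Theta^{(l+l')}(\tau)\big]_{l,l'=0}^{m-1}.$$

Here $V=\det[(m-i)^{2l}/(2l)!]\ne0$ does not depend on $\beta$. The function $H^\beta$ is continuous. It is positive, being a Hankel determinant of the moments of a positive measure with infinite support. It follows that $R\le H^M(\tau)/H^{-M}(\tau)$.

Finally, $\lambda_n=\pi^2n^2+O(1)$ and $\varphi_n(1)^2\to2$. Therefore

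$$(-1)^l\,\tau^{l+1/2}\,\Theta^{(l)}(\tau)\to\Gamma(l+\tfrac12)/\pi\qquad(\tau\to0).$$

These limits do not depend on $\beta$, and their Hankel determinant is positive, since they are the moments of a Laguerre weight. So $H^M/H^{-M}\to1$ as $\tau\to0$, and the quotient is bounded on $(0,T]$. ∎

A *pattern of order* $k\ge0$ consists of a sign $\sigma_0\in\{1,-1\}$ and points $p_1\prec\dots\prec p_k$ of $P$. These points divide $P$ into consecutive open arcs $P_0,\dots,P_k$. We put $\sigma_j=(-1)^j\sigma_0$, and $\sigma(p)=\sigma_j$ for $p\in P_j$.

**Lemma 4:** *Let a pattern of order $k$ and points $0\le x_0<\dots<x_k\le1$ be given. For every $c$ there are numbers $\alpha_i^c>0$ with sum $1$ such that*

$$y_c(p)=\sum_{i=0}^k\alpha_i^c\sigma_iK_c(x_i,p)$$

*vanishes at $p_1,\dots,p_k$ and satisfies $\sigma y_c>0$ elsewhere on $P$. For $|c|,|c'|\le M$,*

$$\alpha_i^{c'}\le C_k\alpha_i^c,\qquad |y_{c'}|\le C_k|y_c|,\tag{3.2}$$

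*where $C_k$ depends only on $k,M,T$.*

Proof: Let $D_i$ be the determinant $D_c$ with sources $p_1,\dots,p_k$ and observation points $x_l$, $l\ne i$. For $k=0$ put $D_0=1$. Set $\alpha_i^c=D_i/\sum_lD_l$.

Then $\sigma_0y_c(p)\sum_lD_l$ is the expansion, along the first column, of the determinant with observation points $x_0,\dots,x_k$ and sources $p,p_1,\dots,p_k$. For $p\in P_j$, ordering the sources takes $j$ transpositions. The signs now follow from Lemma 2, and (3.2) follows from Lemma 3. ∎

For $v\in L_\infty(\Sigma_1)$ write $(K_cv)(x)=\int_{\Sigma_1}K_c(x,p)v(p)\,dp$. Lemma 4 gives the identity

$$\sum_{i=0}^k\alpha_i^c\sigma_i\,(K_cv)(x_i)=\int_{\Sigma_1}|y_c|\,\sigma v\,dp.\tag{3.3}$$

## 4. Linearization

Let $R$ be a bound for the two states in (A3). In $h$ and $g$ we replace $w$ by a smooth function of $w$ which equals $w$ on $[-R,R]$ and is constant for large positive and for large negative $w$. Then $h$, $g$, and their first derivatives are bounded by a constant $M$, and $g_u\ge\gamma>0$ on $\Sigma_1$. Equation (2.1) now has a unique solution for every $u\in U^{\rm ad}$.

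Let $w,\tilde w$ be the states of $u,\tilde u$. Their difference $\zeta=\tilde w-w$ solves (2.2) with $s=0$, $f=0$, and

$$a=\int_0^1h_w(\cdot,w+\theta\zeta)\,d\theta,\qquad b=\int_0^1g_w(\cdot,w+\theta\zeta,\tilde u)\,d\theta,\qquad v=g(\cdot,w,\tilde u)-g(\cdot,w,u).\tag{4.1}$$

In particular, we have the exact formula

$$e_{\tilde u}=e_u+K_cv,\qquad c=(a,b),\quad |c|\le M.\tag{4.2}$$

Since $G_c>0$, the state increases with the control. All states therefore lie between the two in (A3), and the modification of $h,g$ has no effect on the problem.

Let $c(u)=(h_w(\cdot,w),g_w(\cdot,w,u))$, and abbreviate $g_u=g_u(\cdot,w,u)$. The *linearized problem* at $u$ is

$$\ell(u)=\min_{u'\in U^{\rm ad}}\|e_u+\Lambda_u(u'-u)\|,\qquad \Lambda_uv=K_{c(u)}(g_uv).\tag{4.3}$$

This is the counterpart of the linear programme in [18]. Clearly $\ell(u)\le J(u)$.

**Lemma 5:** (i) *The set of all states is compact in $C(\overline Q)$. The functions $e_u+\Lambda_u(u'-u)$ with $u,u'\in U^{\rm ad}$ are equicontinuous. The minima in (1.1–3) and (4.3) are attained.*

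(ii) *If $u'$ solves (4.3), then*

$$J(u+\vartheta(u'-u))\le J(u)-\vartheta\,(J(u)-\ell(u))+o(\vartheta)\qquad(\vartheta\downarrow0).\tag{4.4}$$

*Suppose that $h_w,g_w,g_u$ are locally Lipschitz in $(w,u)$, uniformly in $(t,x)$. Then $o(\vartheta)$ may be replaced by $C_0\vartheta^2$ for $0\le\vartheta\le1$, with $C_0$ independent of $u$.*

Proof: (i) Potentials of $G_0$ with uniformly bounded densities on $Q$ and $\Sigma$ are bounded and equicontinuous. This applies to (2.1), and also to (2.2) with the terms $a\zeta$ and $b\zeta+v$ as densities.

A sequence of states thus has a subsequence which converges uniformly to some $w$, while the fluxes converge weakly-$*$ to some $\phi$. We have $g(\cdot,w,\underline u)\le\phi\le g(\cdot,w,\overline u)$. By (A2), the equation $g(\cdot,w,u)=\phi$ defines a measurable $u\in U^{\rm ad}$, and $w$ is its state. This proves compactness and the existence of an optimal control.

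The minimum in (4.3) is attained because $\Lambda_u$ maps bounded weakly-$*$ convergent sequences to uniformly convergent ones.

(ii) Apply (4.1) and (4.2) to $\tilde u=u+\vartheta(u'-u)$. Then $\zeta=O(\vartheta)$ uniformly. Hence $c\to c(u)$ and $v/\vartheta\to g_u(u'-u)$, boundedly and almost everywhere. By (2.3), (2.4), and dominated convergence,

$$e_{\tilde u}=e_u+\vartheta\Lambda_u(u'-u)+o(\vartheta)\qquad\text{in }C[0,1].$$

In the Lipschitz case both convergences are uniform and of order $\vartheta$, so the remainder is $O(\vartheta^2)$. Convexity of the norm gives (4.4). ∎

A control $u$ is said to satisfy the *minimum principle* if there is a measure $\mu$ on $[0,1]$ with $\|\mu\|=1$ and $\int e_u\,d\mu=J(u)$ such that

$$y(p)=\int_0^1K_{c(u)}(x,p)\,d\mu(x)\tag{4.5}$$

fulfils

$$y(p)\,g_u(p)\,(\omega-u(p))\ge0\qquad\text{for all }\omega\in[\underline u,\overline u]\text{ and almost all }p\in\Sigma_1.$$

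The function $y$ is the boundary value of the mild solution of the adjoint system

$$-y_t=y_{xx}+h_wy,\qquad \partial y/\partial n=g_wy,\qquad y(T)=\mu.$$

Thus we have the local minimum principle of [18], with a subgradient of the maximum norm as terminal value.

## 5. Sufficient optimality condition – alternation

We call $u$ *bang-bang with a given pattern* if, almost everywhere on $\Sigma_1$, it equals $\underline u$ where $\sigma=1$ and $\overline u$ where $\sigma=-1$. Such a control switches at most $k$ times, and

$$\sigma\,(\tilde u-u)=|\tilde u-u|\qquad\text{for all }\tilde u\in U^{\rm ad}.\tag{5.1}$$

A function $e\in C[0,1]$ *alternates with the pattern* if there are points $x_0<\dots<x_k$ such that $e(x_i)=\sigma_i\|e\|$ for all $i$.

The following lemma carries the linear theory of [8, 14] over to the kernels $K_c$.

**Lemma 6:** *Let $u,u'\in U^{\rm ad}$ and $e'=e_u+\Lambda_u(u'-u)\ne0$. Then each of the following statements implies the next.*

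(a) *$u'$ solves (4.3).*

(b) *There is a measure $\mu$ with $\|\mu\|=1$ and $\int e'd\mu=\|e'\|$ such that the function (4.5) satisfies $y\,g_u\,(\omega-u')\ge0$ almost everywhere on $\Sigma_1$, for all $\omega\in[\underline u,\overline u]$.*

(c) *$u'$ is bang-bang with a pattern with which $e'$ alternates.*

Proof: Suppose (a). The convex set $e_u+\Lambda_u(U^{\rm ad}-u)$ does not meet the open ball of radius $\|e'\|$. Separation gives a measure $\mu$ of norm $1$ whose values on this set are at least $\|e'\|$. Hence $\int e'd\mu=\|e'\|$, and $\int_{\Sigma_1}y\,g_u(\tilde u-u')\,dp\ge0$ for all admissible $\tilde u$. This is (b).

Suppose (b). The positive and negative parts of $\mu$ are carried by the disjoint compact sets on which $e'=\|e'\|$ and $e'=-\|e'\|$, respectively. So the support of $\mu$ splits into finitely many non-empty compact sets $S_0<\dots<S_n$, on which $\mu$ and $e'$ have the signs $(-1)^i\epsilon$ for some $\epsilon=\pm1$. Thus

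$$y=\epsilon\sum_{i=0}^n(-1)^if_i,\qquad f_i(p)=\int_{S_i}K_{c(u)}(x,p)\,d|\mu|(x).$$

By Lemma 2 and multilinearity, all minors of $[f_i(q_j)]$ are positive whenever $q_0\prec\dots\prec q_n$. In particular, the continuous function $y$ has at most $n$ zeros on $P$. Its $k\le n$ sign changes define a pattern with $\sigma=\operatorname{sign}y$ outside the zeros. Since $g_u>0$, the control $u'$ is bang-bang with this pattern.

If $k<n$, we choose the $x_i$ from $k+1$ consecutive sets, beginning with $S_0$ or $S_1$ according to the sign $\sigma_0$.

If $k=n$, take $q_j\in P_j$. The inverse of $[f_i(q_j)]$ has entries of sign $(-1)^{i+j}$, and $y(q_j)$ has the sign $(-1)^j\sigma_0$. Solving for the coefficients of $y$ shows that $\epsilon=\sigma_0$. So we can take $x_i\in S_i$. ∎

**Theorem 1:** *Assume (A1)–(A3). For $u\in U^{\rm ad}$ with $J(u)>0$ the following statements are equivalent.*

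(i) *$u$ is globally optimal.*

(ii) *$u$ is locally optimal in the sense of $L_\infty(\Sigma_1)$.*

(iii) *$u$ satisfies the minimum principle.*

(iv) *$u$ is bang-bang with a pattern with which $e_u$ alternates.*

*If they hold, then $u$ is the only optimal control.*

Proof: Clearly (i) implies (ii). If (ii) holds, then $\ell(u)=J(u)$ by (4.4), so $u$ itself solves (4.3). Lemma 6 with $u'=u$ gives (ii) ⇒ (iii) ⇒ (iv).

Now let $u$ be bang-bang with some pattern of order $k$, let $x_0<\dots<x_k$ be arbitrary, and let $\tilde u\in U^{\rm ad}$. We use the coefficients $c$ and the source $v$ from (4.1). Both depend on $\tilde u$. The point is that Lemma 4 supplies a multiplier with the same signs for every $c$.

By (5.1) and (A2), $\sigma v\ge\gamma|\tilde u-u|$. From (4.2) and (3.3) we obtain

$$J(\tilde u)\ge\sum_i\alpha_i^c\sigma_ie_{\tilde u}(x_i)\ge\min_i\sigma_ie_u(x_i)+\gamma\int_{\Sigma_1}|y_c|\,|\tilde u-u|\,dp.\tag{5.2}$$

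Under (iv) the points $x_i$ can be chosen so that the minimum equals $J(u)$. Since $y_c$ has only $k$ zeros, it follows that $J(\tilde u)>J(u)$ unless $\tilde u=u$ almost everywhere. ∎

Remark: Every locally optimal control is therefore globally optimal, whether or not $z$ is reachable. Moreover, (5.2) gives the bounds

$$\min_i\sigma_ie_u(x_i)\le J^*\le J(u)$$

for every bang-bang control $u$ with a pattern of order $k$ and all $x_0<\dots<x_k$. They require only one solution of the state equation. By Theorem 1, the target is unreachable if and only if the lower bound is positive for some such choice. This is a finite test for the non-linear version of the reachability question studied by DHAMO and TRÖLTZSCH [7].

**Corollary:** *Let $0<\delta<\|w_0-z\|$, and suppose that some admissible state satisfies $\|w(t,\cdot)-z\|\le\delta$ at some time $t\le T$. Then there is a least such time $T^*$. Exactly one control on $(0,T^*)$ attains it, and this control is bang-bang with finitely many switches.*

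Proof: By compactness, $T^*$ exists and is positive. The optimal value of (1.1–3) with final time $T^*$ is $\delta$, since a smaller value would, by continuity, allow an earlier time. Now apply Theorem 1. ∎

We next show that the optimum is stable without any second-order assumption. We use Sturm's theorem in the following form (see ANGENENT and FIEDLER [2]). Let a non-trivial solution of the heat equation on a circle have a zero of order $n$ at some time. Then near this zero there are exactly $n$ simple zeros at slightly earlier times. At slightly later times there is one simple zero if $n$ is odd, and none if $n$ is even.

**Theorem 2:** *Assume (A1)–(A3) and $J^*>0$, and let $u^*$ be the optimal control. For $0<\eta<T$ put $\Sigma_1^\eta=\Sigma_1\cap\{t<T-\eta\}$. Then there is $\kappa>0$ such that*

$$J(u)\ge J^*+\kappa\,\|u-u^*\|_{L_1(\Sigma_1^\eta)}^2\qquad\text{for all }u\in U^{\rm ad}.$$

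Proof: Take the pattern of $u^*$ and its alternation points. By (5.2) and (3.2),

$$J(u)-J^*\ge\frac{\gamma}{C_k}\int_{\Sigma_1}|y_0|\,|u-u^*|\,dp,\tag{5.3}$$

where $y_0$ is the function of Lemma 4 for $c=0$. It is the restriction to $P$ of

$$Y(t,\xi)=\sum_i\alpha_i^0\sigma_iG_0(T,x_i;t,\xi).$$

The function $Y$ is even and $2$-periodic in $\xi$, and it solves the heat equation in the time variable $T-t$.

Let $n(t)$ be the number of zeros of $Y(t,\cdot)$ on $\mathbb R/2\mathbb Z$, counted with multiplicity. By Lemma 1 there are at most $k$ distinct zeros in $[0,1]$. Sturm's theorem therefore gives $n(t)\le2k$, and $n(t)$ cannot grow as $t$ decreases.

A point $p_j$ with $\xi\in\{0,1\}$ is a zero of even order $2m_j$. If its time is positive, it lowers $n$ by $2m_j$ as $t$ passes downwards. If its time is zero, it contributes $2m_j$ to $n(0)$. Every other $p_j$ lies inside the bottom and, with its mirror image, contributes at least $2$ to $n(0)$.

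There are $k$ points $p_j$, and the total is at most $2k$. So all $m_j$ equal $1$, which means that $Y_t=-Y_{\xi\xi}\ne0$ at every $p_j$ with $\xi\in\{0,1\}$.

Thus $y_0$, as a function of $t$, has only simple zeros on the closure of $\Sigma_1^\eta$. The subset of $\Sigma_1^\eta$ on which $|y_0|<\delta$ therefore has measure at most $C\delta$. Consequently, for every $\delta>0$, the integral in (5.3) is at least

$$\delta\big(\|u-u^*\|_{L_1(\Sigma_1^\eta)}-C'\delta\big).$$

Maximizing over $\delta$ proves the assertion. ∎

Remark: Suppose that an approximation of $J$ differs from $J$ by at most $\delta$ on $U^{\rm ad}$. Then all its minimizers lie within $O(\delta^{1/2})$ of $u^*$ in $L_1(\Sigma_1^\eta)$. This may be compared with the convergence of switching points investigated in [17].

## 6. The method of feasible directions

For a linear state equation, $J(u)-\ell(u)$ is exactly the error $J(u)-J^*$. In the non-linear case it still bounds this error up to a constant, even far from the optimum.

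**Theorem 3:** *Assume (A1)–(A3). For every $\delta>0$ there is a constant $C_\delta$ such that*

$$J(u)-J^*\le C_\delta\,(J(u)-\ell(u))\tag{6.1}$$

*for all $u\in U^{\rm ad}$ with $J(u)\ge\delta$. In particular, if $J^*>0$, then (6.1) holds with one constant on all of $U^{\rm ad}$.*

Proof: If $\ell(u)\le J(u)/2$, then (6.1) holds with the constant $2$. We may therefore assume $\ell(u)>\delta/2$.

Let $u'$ solve (4.3), and put $e'=e_u+\Lambda_u(u'-u)$. By Lemma 6, $u'$ is bang-bang with a pattern of some order $k$, and $e'(x_i)=\sigma_i\ell(u)$ at points $x_0<\dots<x_k$. Between consecutive points $e'$ changes by more than $\delta$. By the equicontinuity in Lemma 5, $k$ has a bound which depends on $\delta$ but not on $u$.

Put $d_i=J(u)-\sigma_ie_u(x_i)\ge0$ and $c=c(u)$. We apply (3.3) to $e_u=e'+K_c(g_u(u-u'))$ and use (5.1) for $u'$. This gives

$$J(u)-\ell(u)=\sum_i\alpha_i^cd_i+\int_{\Sigma_1}|y_c|\,g_u\,|u-u'|\,dp.\tag{6.2}$$

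Now let $u^*$ be optimal, and write $e_{u^*}=e_u+K_{c^*}v^*$ according to (4.2). With $w$ denoting the state of $u$, we have

$$\sigma v^*=\sigma\big(g(\cdot,w,u^*)-g(\cdot,w,u')\big)+\sigma\big(g(\cdot,w,u')-g(\cdot,w,u)\big)\ge-M|u-u'|,$$

because the first term is non-negative by (5.1) and (A2). We apply (3.3) for $c^*$, with the same pattern and the same points $x_i$, and obtain

$$J^*\ge\sum_i\alpha_i^{c^*}\sigma_ie_{u^*}(x_i)\ge J(u)-\sum_i\alpha_i^{c^*}d_i-M\int_{\Sigma_1}|y_{c^*}|\,|u-u'|\,dp.$$

By (3.2) and (6.2), the two subtracted terms together are at most $C_k(M/\gamma)(J(u)-\ell(u))$. ∎

Consider the following method, which in finite-dimensional minimax approximation is due to OSBORNE and WATSON [12]. Choose any $u_0\in U^{\rm ad}$. Given $u_j$, compute a solution $u_j'$ of the linearized problem (4.3) at $u_j$. Then let $u_{j+1}$ minimize $J$ on the segment from $u_j$ to $u_j'$.

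**Theorem 4:** *Assume (A1)–(A3), and let $h_w,g_w,g_u$ be locally Lipschitz in $(w,u)$, uniformly in $(t,x)$. Then $J(u_j)\to J^*$ for every starting control. If $J^*>0$, then*

$$J(u_j)-J^*\le C/j,\qquad \|u_j-u^*\|_{L_1(\Sigma_1^\eta)}\le C(\eta)/\sqrt j\qquad(j\ge1),$$

*with constants independent of $u_0$.*

Proof: Enlarge $C_0$ in Lemma 5 so that $2C_0\ge\sup J$. The choice $\vartheta=(J(u_j)-\ell(u_j))/(2C_0)\le1$ in (4.4) gives

$$J(u_{j+1})\le J(u_j)-\frac{(J(u_j)-\ell(u_j))^2}{4C_0}.$$

Suppose that $J(u_j)\ge\delta>0$ for all $j$. Put $\varepsilon_j=J(u_j)-J^*$ and $B=4C_0C_\delta^2$. Theorem 3 yields $\varepsilon_{j+1}\le\varepsilon_j-\varepsilon_j^2/B$. Hence $1/\varepsilon_{j+1}\ge1/\varepsilon_j+1/B$ as long as $\varepsilon_{j+1}>0$, and so $\varepsilon_j\le B/j$.

If $J^*>0$, we take $\delta=J^*$ and use Theorem 2 for the controls. If $J^*=0$, the estimate contradicts $J(u_j)\ge\delta$ for every $\delta>0$. The decreasing sequence $J(u_j)$ then tends to $0$. ∎

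## 7. The role of the maximum norm

For the $L_2$-norm, CHRISTOF [4] showed that an optimal control can switch infinitely often even if the equation is linear. We conclude by showing that uniqueness, too, depends on the choice of the norm. Consider the Stefan–Boltzmann problem

$$w_t=w_{xx},\qquad w(0,\cdot)=0,\qquad w_x(t,0)=0,\qquad w_x(t,1)=u(t)-w(t,1)^4,\qquad 0\le u\le1.\tag{7.1}$$

Its states lie between $0$ and $1$, and (A1)–(A3) hold. The second half of the next proof is the argument of VLASOV [19] for Chebyshev sets. Convexity of such sets was used in optimal control in [5, 13].

**Theorem 5:** *For every $T>0$ and $1<r<\infty$ there is a target $z\in C[0,1]$ for which the minimization of $\|w(T,\cdot)-z\|_{L_r(0,1)}$ subject to (7.1) has at least two global solutions.*

Proof: Let $\mathcal R$ be the set of final states. It is compact in $C[0,1]$ and contains $0$. Let $\hat w$ be the state of the control which equals $1$ before $T/2$ and $0$ afterwards. By (4.2), $\hat w(T,1)>0$. We first show that $z_0=\hat w(T,\cdot)/2$ does not belong to $\mathcal R$.

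Suppose that $w(T,\cdot)=z_0$ for the state $w$ of some admissible $u$. Then $\zeta=w-\hat w/2$ solves the heat equation, vanishes at $t=0$ and $t=T$, and has zero flux at $x=0$. Its flux $\phi$ at $x=1$ is bounded. For $t>T/2$ it equals

$$\phi=u-w^4+\hat w^4/2.$$

As $t\to T$, the last two terms tend to $\frac7{16}\hat w(T,1)^4>0$. So $\phi$ has a positive lower bound near $T$. For large $n$ it follows that

$$(-1)^n\int_0^1\zeta(T,x)\cos n\pi x\,dx=\int_0^Te^{-n^2\pi^2(T-t)}\phi(t)\,dt>0,$$

which is a contradiction.

Now suppose that every $z\in C[0,1]$ has a unique $L_r$-nearest point $\Pi z$ in $\mathcal R$. By compactness, $\Pi$ is continuous in $C[0,1]$. For $\varrho>0$, Schauder's theorem gives a solution of

$$z=z_0+\varrho\,(z_0-\Pi z).$$

Then $z_0$ lies on the segment from $z$ to $\Pi z$, and the triangle inequality shows that $\Pi z_0=\Pi z$. With $d=z_0-\Pi z_0\ne0$ we thus have $z=\Pi z_0+(1+\varrho)d$. Hence

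$$\big\|d-(1+\varrho)^{-1}(f-\Pi z_0)\big\|_{L_r}\ge\|d\|_{L_r}\qquad\text{for all }f\in\mathcal R.$$

Letting $\varrho\to\infty$, we obtain

$$\int_0^1|d|^{r-1}(\operatorname{sign}d)\,(f-\Pi z_0)\,dx\le0.$$

The mean of these inequalities for $f=0$ and $f=\hat w(T,\cdot)$ is $\int_0^1|d|^r\,dx\le0$. This contradiction proves the theorem. ∎

Remark: The target in Theorem 5 is not reachable. By Theorem 1, the same target has exactly one optimal control in the maximum norm.
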